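# FedBackup: A Geometric-Mean Law for Function-Space Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space federated reinforcement learning lets clients with different models cooperate through shared anchor states. Hou et al. (2026) bound the error of one aggregation step by a heterogeneity floor that does not shrink with data. We determine the minimax error of the whole learning process.

Suppose that $N$ clients hold arbitrary linear encoders of size $d$ and $n$ transitions each. Let $\varepsilon=\sqrt{d/(Nn)}$ be the pooled statistical error, $h$ the representation error, and $I$ the mutual information between a state–action pair and its successor. When the Bellman operator is an $L^2$ contraction, the root-mean-square distance from the clients' models to their own infinite-data solutions has minimax order
$$
\varepsilon+\min\Bigl\{\sqrt N\,\varepsilon,\;\; h,\;\; (1+I)^{1/4}\sqrt{h\varepsilon}\Bigr\}.
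$$
The floor is therefore removable without any similarity between the encoders. For smooth transition laws, one ridge solve per round attains this rate.

The method extends to arbitrary finite model classes, including learned encoders. One transition per client suffices for the average client to perform its own best-in-class Bellman backup as $N\to\infty$. Under Bellman completeness and concentrability, clients with unrelated architectures obtain linear speedup for optimal control at every discount factor.

## 1 Introduction

Federated reinforcement learning (FedRL) aims to give each agent the benefit of everyone's experience. With a common parameterization, $N$ agents can learn $N$ times faster than one (Khodadadian et al., 2022; Woo et al., 2023). Different models create a basic obstacle. Each transition is processed only by the model of the client that collected it, so no other client computes the statistics that client $i$ needs.

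Function-space methods respond by exchanging predictions on common states (Fan et al., 2023; Jiang et al., 2025). FedQHD (Hou et al., 2026) averages the clients' Q-values on an anchor set and projects the average into each client's feature space. Its analysis covers one such step and leaves a *federation gap* proportional to the heterogeneity of the encoders. That work does not analyze the training dynamics, and it names learned encoders as an open direction.

This leaves the main question open: how much can clients with unrelated models learn from each other?

A simple case suggests the answer. Let client $i$ have one unit-norm feature $\phi_i$, and suppose it wants the coefficient $\langle\phi_i,r\rangle$ of the reward. If the features coincide, the clients can average their estimates. If the features are orthogonal, Bessel's inequality forces most coefficients to be nearly zero, so there is little to estimate. Diagonalizing the Gram matrix splits every federation into these two cases, and unlabeled anchors reveal that matrix. We extend this observation to bootstrapped targets and nonlinear classes.

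Our contributions are:

- **A federated Bellman backup for arbitrary models.** The server builds a separate teacher for each client. On average over clients, it approximates that client's own Bellman target with vanishing error. Neither realizability nor similarity is assumed (Theorem 1). Linear encoders admit a closed form (Proposition 1).
- **The minimax federation gap.** We prove upper and lower bounds that match up to constants in all of $N,n,d,h,I$ (Theorem 2). The lower bound allows unlimited communication and anchors.
- **Linear speedup with learned encoders.** For Bellman-complete classes, which may be nonconvex and unrelated, the error to $Q^\star$ has the pooled order $\varepsilon$, with polynomial dependence on the horizon (Theorem 3).

## 2 Related Work

**Federated RL with common features.** Linear speedup is known for TD and Q-learning (Khodadadian et al., 2022; Woo et al., 2023), and Liang et al. (2026) treat linear MDPs with logarithmic communication. These analyses use one table or one feature map for all clients.

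**Personalization.** When clients differ in their data, choosing between FedAvg and local training is essentially minimax optimal in the setting of Chen et al. (2023). Zhang and Azizan (2026) obtain a speedup governed by the similarity of agents that share a feature map. Our clients differ in their models, and both averaging and local training turn out to be polynomially suboptimal.

**Distillation across architectures.** FedMD (Li and Wang, 2019) distills averaged predictions on public inputs. Personalized teachers appear in Zhang et al. (2021) and Rachmut et al. (2026). Afonin and Karimireddy (2022) ask whether each agent can train its chosen model as if on the combined data. They show that natural distillation schemes without public data degrade. Park et al. (2024) prove nearly minimax rates with public inputs, for a common kernel that contains the target.

**Tools.** Fourth-root rates for many linear queries are familiar from the projection mechanism in differential privacy (Nikolov et al., 2013; Bassily, 2019), where every query can be evaluated on every record. Our packing lemma adapts the small-database argument of Blum et al. (2008) and the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). The selection rule is a minimum-distance estimator in the style of Yatracos (1985). The error propagation follows Munos and Szepesvári (2008), and the lower bound uses Assouad's method.

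**Positioning of FedBackup.** To our knowledge, Theorem 2 is the first minimax characterization of FedRL with arbitrary misspecified encoders. For the average client, Corollary 1 also answers the question of Afonin and Karimireddy when the clients share a data distribution and have unlabeled anchors from it.

## 3 Preliminaries

### 3.1 Markov decision processes and sampling

Consider an MDP with state space $\mathcal S$, finitely many actions, kernel $P$ and discount $\gamma\in[0,1)$. Write $x=(s,a)$ and $B=1/(1-\gamma)$. Rewards $\mathsf r\in[-1,1]$ have mean $r(x)$. For a function $f$, let $V_f(s)$ be $\max_a f(s,a)$ clipped to $[-B,B]$, and put
$$
\mathcal Tf=r+\gamma PV_f .
$$
Then $\mathcal TQ^\star=Q^\star$, and every target $\mathsf r+\gamma V_f(s')$ lies in $[-B,B]$.

Transitions $(x,\mathsf r,s')$ are i.i.d. with $x\sim\nu$, and $\mu$ is the state marginal of $\nu$. For functions, unmarked norms and inner products are those of $L^2(\nu)$. We write $\operatorname{rms}(a_i)=(\frac1N\sum_i a_i^2)^{1/2}$. The letter $C$ denotes an absolute constant unless stated otherwise.

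### 3.2 Information in a transition

We use two measures of how strongly the next state depends on the current pair:
$$
I(P)=\mathbb E_{x\sim\nu}\,\mathrm{KL}\bigl(P(\cdot|x)\,\|\,\mu\bigr),\qquad \chi(P)=\|p\|_{L^2(\nu\otimes\mu)},
$$
where $p(x,\cdot)=dP(\cdot|x)/d\mu$. Jensen's inequality gives $1+I(P)\le\chi(P)^2$. When $\mu$ is stationary, $I(P)$ is the mutual information between $x$ and $s'$. It is then at most $\log|\mathcal S|$, even for deterministic dynamics.

## 4 Problem Formulation

**Clients and protocols.** Client $i$ has a class $\mathcal F_i$ of Q-functions and $n$ transitions. It sees a transition only through $\mathsf r$ and the values $f(x)$ and $f(s',\cdot)$ for $f\in\mathcal F_i$. Communication is unrestricted.

The law $\nu$ is public, and the server can integrate the clients' functions against it. This idealizes a large pool of unlabeled anchors. Proposition 1 treats a finite pool.

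**Linear encoders.** A linear client has $\mathcal F_i=\{\Phi_i^\top w\}$, whitened so that $\mathbb E_\nu\Phi_i\Phi_i^\top=\mathrm{Id}$. Its *size* is $\sup_x\|\Phi_i(x)\|^2$. This is at least the dimension, with equality when the leverage is constant. Let $\Pi_i$ be the orthogonal projection onto $\mathcal F_i$.

**Federation gap.** Suppose $\mathcal T$ is a $\rho$-contraction in $L^2(\nu)$. With unlimited pooled data, fitted Q-iteration in $\mathcal F_i$ converges to the solution $Q_i^\circ$ of $Q_i^\circ=\Pi_i\mathcal TQ_i^\circ$. For outputs $Q_1,\dots,Q_N$, define the gap and the representation error by
$$
\Delta=\operatorname{rms}\|Q_i-Q_i^\circ\|,\qquad \operatorname{rms}\|Q_i^\circ-Q^\star\|\le h .
$$

Hou et al. measure the gap pointwise and from $\Pi_iQ^\star$. We use $Q_i^\circ$ because it is what pooled training returns. The two targets agree if $\gamma=0$ or $Q^\star\in\mathcal F_i$. Their distances to $Q^\star$ are always within a factor $1/(1-\rho)$ of each other.

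## 5 FedBackup: Function-Space Federation with Personalized Teachers

Fix current models $Q_1,\dots,Q_N$. Put $V_i=V_{Q_i}$, let $\bar Q$ and $\bar V$ be the averages over clients, and let $W_i=V_i-\bar V$. Then
$$
\mathcal TQ_i=\bar Q+u+\gamma PW_i,\qquad u=r+\gamma P\bar V-\bar Q. \tag{1}
$$
The first term is the averaged teacher of FedQHD. The two corrections depend on a single unknown pair $(u,P)$, which is the same for all clients. The server is given a radius $R>0$ with
$$
\|u\|\le R,\qquad \operatorname{rms}\|W_i\|_{L^2(\mu)}\le R. \tag{2}
$$

### 5.1 Arbitrary model classes

Each client has a symmetric *test set* $\mathcal G_i$ in the unit ball of $L^2(\nu)$, made of multiples of differences of its own models. For a linear client, $\mathcal G_i$ is the unit ball of $\mathcal F_i$. Otherwise it is finite. For a function $f$ and tuples of functions $t,t'$, set
$$
\|f\|_{(i)}=\sup_{g\in\mathcal G_i}\langle g,f\rangle,\qquad \varrho(t,t')=\operatorname{rms}\|t_i-t_i'\|_{(i)} .
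$$
In the linear case $\|f\|_{(i)}=\|\Pi_if\|$.

Let $\Theta$ be the set of tuples $(\bar Q+v+\gamma P'W_i)_{i\le N}$ with $\|v\|\le R$ and $P'$ admissible in the sense of Assumption 2 below. Given $\eta>0$ and $\delta\in(0,1)$, a backup has four steps.

1. The server picks a maximal set $t^1,\dots,t^M\in\Theta$ with pairwise $\varrho$-distances greater than $\eta$.
2. For each $a\ne b$ and each $i$, it picks $g_i\in\mathcal G_i$ with $\langle g_i,t_i^a-t_i^b\rangle\ge\frac12\|t_i^a-t_i^b\|_{(i)}$. It sets
$$
\psi_i^{ab}=\frac{\|t_i^a-t_i^b\|_{(i)}}{\varrho(t^a,t^b)}\,g_i,\qquad \ell_{ab}(t)=\frac1N\sum_i\langle\psi_i^{ab},t_i\rangle .
$$
3. Client $i$ computes $\psi_i^{ab}(x)(\mathsf r+\gamma V_i(s'))$ on each of its transitions and clips it at $\pm B\sqrt{Nn/\log(2M^2/\delta)}$. Let $\hat\ell_{ab}$ be the average of these $Nn$ numbers.
4. The server selects the $\tau\in\{t^1,\dots,t^M\}$ that minimizes $\max_{a\ne b}|\hat\ell_{ab}-\ell_{ab}(\tau)|$. Client $i$ compiles $Q_i^+\in\arg\min_{f\in\mathcal F_i}\|f-\tau_i\|$.

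Each comparison uses all $Nn$ transitions, although every client evaluates only its own functions. Since $M$ can be exponentially large, this general form is not computationally or communication efficient.

### 5.2 Linear encoders

Draw independent anchors $x_1,\dots,x_m\sim\nu$ and $s_1,\dots,s_m\sim\mu$. Let $X_i$ have rows $\Phi_i(x_k)^\top$. Client $i$ uploads $X_i$, the values $Q_i(x_k)$ and $V_i(s_l)$, and the average $Y_i$ of $\Phi_i(x)(\mathsf r+\gamma V_i(s'))$ over its transitions. The server forms the blocks
$$
w_i^0=\frac1m\sum_k\Phi_i(x_k)\bar Q(x_k),\qquad 
G_{ij}=\frac{X_i^\top X_j}{m}\Bigl(1+\frac1{mR^2}\sum_lW_i(s_l)W_j(s_l)\Bigr)
$$
and returns $Q_i^+=\Phi_i^\top w_i$, where
$$
w=w^0+G(G+\lambda\,\mathrm{Id})^{-1}(Y-w^0). \tag{3}
$$
This is a ridge regression across clients. As $\lambda\to\infty$, it compiles the averaged teacher. At $\lambda=0$ with $G$ invertible, it is local training.

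## 6 Theoretical Analysis

### 6.1 Accuracy of One Federated Backup

**Assumption 1 (Sampling).** The next state has law $\nu P=\mu$, and $\nu(a|s)\ge1/A$ for all $s,a$.

This gives $\|V_f-V_{f'}\|_{L^2(\mu)}\le\sqrt A\|f-f'\|$ and $\|PW\|\le\|W\|_{L^2(\mu)}$. We have $u=\gamma P(\bar V-V_{Q^\star})-(\bar Q-Q^\star)$, and $\bar V$ minimizes the mean squared distance to the $V_i$. Hence (2) holds whenever
$$
R\ge2\sqrt A\,\operatorname{rms}\|Q_i-Q^\star\|. \tag{4}
$$
If all $|Q_i|\le B$, it also holds with $R=2B$.

**Assumption 2 (Capacity $\mathsf c$).** One of the following holds.

(a) $I(P)\le I$, and there is $d\ge1$ such that for all $i$, all $k\ge1$, and all i.i.d. pairs $(x_l,\xi_l)$ with $x_l\sim\nu$,
$$
\mathbb E\sup_{g\in\mathcal G_i}\Bigl(\frac1k\sum_{l\le k}g(x_l)\xi_l-\mathbb E[g(x)\xi]\Bigr)^2\le\frac{d\,\mathbb E\xi^2}{k}. \tag{5}
$$
Here $\mathsf c=d(1+I)$. The admissible $P'$ are the Markov kernels with $\nu P'=\mu$ and $I(P')\le I$.

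(b) $\chi(P)\le\chi$, and the test sets are finite. Here $\mathsf c=\chi^2\max_i\log(2|\mathcal G_i|)$. The admissible $P'$ are the integral operators whose kernels have $L^2(\nu\otimes\mu)$ norm at most $\chi$.

**Remark 1.** Linear encoders of size at most $d$ satisfy (5) by a variance computation. Finite test sets bounded by $1$ satisfy it with $d=C\max_i\log(2|\mathcal G_i|)$, by symmetrization and the sub-Gaussian maximal inequality. Neither assumption relates one client's class to another's, or to $Q^\star$.

The key fact is that the entropy of the candidate set does not grow with the number of clients.

**Lemma 1 (Packing).** Under Assumptions 1–2 and (2), any $M$ elements of $\Theta$ with pairwise distances greater than $\eta$ satisfy $\log M\le C\,\mathsf cR^2/\eta^2$.

*Proof.* See Appendix A.

**Theorem 1 (Federated backup).** Under Assumptions 1–2 and (2), run Section 5.1 with $\eta^2=BR\sqrt{\mathsf c/(Nn)}$. For every $n\ge1$, with probability at least $1-\delta$,
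$$
\frac1N\sum_i\|\tau_i-\mathcal TQ_i\|_{(i)}^2\le C\Bigl(BR\sqrt{\frac{\mathsf c}{Nn}}+\frac{B^2\log(2/\delta)}{Nn}\Bigr).
$$

*Proof.* See Appendix B.

To pass from teachers to models, expand $\|Q_i^+-\tau_i\|^2\le\|f-\tau_i\|^2$. For every $f\in\mathcal F_i$, this gives
$$
\|Q_i^+-\mathcal TQ_i\|^2-\|f-\mathcal TQ_i\|^2\le2\langle Q_i^+-f,\;\tau_i-\mathcal TQ_i\rangle. \tag{6}
$$

**Corollary 1 (One transition per client suffices).** Suppose Assumption 1 holds and $I(P)\le I$. Let $Q_i\in\mathcal F_i$, where the $\mathcal F_i$ are arbitrary classes bounded by $B$ with $\log(2|\mathcal F_i|)\le d$. For every $n\ge1$, with probability at least $0.9$,
$$
\frac1N\sum_i\Bigl(\|Q_i^+-\mathcal TQ_i\|^2-\min_{f\in\mathcal F_i}\|f-\mathcal TQ_i\|^2\Bigr)\le CB^2\Bigl(\frac{d(1+I)}{Nn}\Bigr)^{1/4}.
$$

*Proof.* Take $\mathcal G_i=(\mathcal F_i-\mathcal F_i)/(2B)$ and $R=2B$. The right side of (6) is at most $4B\|\tau_i-\mathcal TQ_i\|_{(i)}$. Apply Remark 1 and Theorem 1. ∎

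The case $\gamma=0$, $I=0$ is agnostic regression with arbitrary client models.

**Proposition 1 (Closed form with finitely many anchors).** Suppose Assumption 1 holds, $\chi(P)\le\chi$, and the encoders are linear of size at most $d\le m$. The $Q_i$ may be random, provided they are independent of the anchors and transitions and (2) holds in mean square. With $\varepsilon=\sqrt{d/(Nn)}$ and $\lambda=NB\varepsilon/(\chi R)$, update (3) satisfies
$$
\Bigl(\mathbb E\,\frac1N\sum_i\|Q_i^+-\Pi_i\mathcal TQ_i\|^2\Bigr)^{1/2}\le\sqrt{2B\chi R\varepsilon}+B\sqrt{\frac{d+8\chi^2}{m}} .
$$

*Proof.* See Appendix C.

### 6.2 The Minimax Federation Gap

Fix $\gamma\in(0,1)$, $\rho\in[\gamma,1)$ and $A\ge1$. Let $\mathfrak M(d,h,I)$ contain all instances such that:

- Assumption 1 holds and $I(P)\le I$;
- $\mathcal T$ is a $\rho$-contraction in $L^2(\nu)$;
- the encoders are linear, with size at most $d$ and representation error at most $h$.

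Contraction holds for on-policy evaluation, viewed as a one-action MDP, at every discount. It holds for control when $\gamma\sqrt A<1$. Section 6.3 treats control without it.

**Theorem 2 (Geometric-mean law).** Let $d\ge3$, $0\le h\le1$, $I\ge0$ and $\varepsilon=\sqrt{d/(Nn)}\le1$. Define
$$
\mathfrak g=\varepsilon+\min\Bigl\{\underbrace{\sqrt N\,\varepsilon}_{\text{(I) local training}},\;\underbrace{h}_{\text{(II) heterogeneity floor}},\;\underbrace{(1+I)^{1/4}\sqrt{h\varepsilon}}_{\text{(III) geometric mean}}\Bigr\}.
$$
There are constants $c_0,C_0>0$, depending only on $\gamma,\rho,A$, with the following properties.

1. If $n\ge C_0\log(2N)$, some protocol with at most $C_0\log(2Nn)$ backups achieves $\Delta\le C_0\mathfrak g$ with probability at least $0.9$ on every instance of $\mathfrak M(d,h,I)$.
2. Every protocol has $\Delta\ge c_0\mathfrak g$ with probability at least $1/4$ on some instance of $\mathfrak M(d,h,I)$.

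*Proof.* See Appendices D and E.

**Remark 2 (The floor belongs to the averaged teacher).** Appendix E contains an instance in which compiling the average of the exact oracles $Q_i^\circ$ leaves a gap of $h/2$. Term (III) instead vanishes as $N$ grows. For example, suppose each model is sized for its local data, so that $h^2=d/n$. Local training and averaging then both have worst-case squared gap of order at least $d/n$. For bounded $I$, the minimax squared gap is smaller by a factor of order $\sqrt N$.

**Remark 3 (The cost of bootstrapping).** The factor $(1+I)^{1/4}$ arises only through bootstrapped targets. Once $1+I\ge h^2/\varepsilon^2$, no protocol improves on $\varepsilon+\min\{\sqrt N\varepsilon,h\}$.

**Remark 4 (Averaging over clients is necessary).** All but a fraction $\alpha$ of the clients have gap at most $\Delta/\sqrt\alpha$. A single exceptional client can have gap of order $\min\{h,\sqrt N\varepsilon\}$ under every protocol (Appendix E).

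**Corollary 2 (Closed-form optimality).** In the setting of Theorem 2(1), suppose also that $\chi(P)\le\chi$. Iterating (3) with $m\ge(d+8\chi^2)/\varepsilon^2$ fresh anchors per round gives $\Delta\le C_0(\sqrt{\chi h\varepsilon}+\chi\varepsilon)$ with probability at least $0.9$. For bounded $\chi$, the better of this method and local training is minimax optimal.

*Proof.* The upper bound is Step 4 of Appendix D. The lower bound follows from the reward family of Appendix E, which has $\chi(P)=1$. ∎

### 6.3 Linear Speedup with Learned Encoders

As the models approach $Q^\star$, the radius in (4) shrinks and each backup becomes more accurate. This feedback turns the fourth-root rate of Corollary 1 into the pooled rate.

**Theorem 3 (Optimal control with unrelated architectures).** Let $\gamma\in[0,1)$ and $d\ge1$. Suppose Assumption 1 holds and $\sup_x\|p(x,\cdot)\|_{L^2(\mu)}\le\chi$. Let the classes be either all linear of size at most $d$, or all finite and bounded by $B$ with $\log(2|\mathcal F_i|)\le d$. Suppose their inherent Bellman errors satisfy
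$$
\operatorname{rms}\Bigl(\sup_{f\in\mathcal F_i}\min_{f'\in\mathcal F_i}\|f'-\mathcal Tf\|\Bigr)\le b .
$$
Put $\Lambda=\chi\sqrt A$. If $n\ge2+2B\log(Nn)$, iterated FedBackup returns $Q_i\in\mathcal F_i$ such that, with probability at least $0.9$,
$$
\operatorname{rms}\|Q_i-Q^\star\|\le2\Lambda B\,b+C\Lambda^3B^4\sqrt{\frac d{Nn}} .
$$
From initial law $\mu$, the greedy policy of $Q_i$ is suboptimal by at most $2\Lambda B\|Q_i-Q^\star\|$.

*Proof.* See Appendix F.

The first term is the usual approximation term of fitted Q-iteration and vanishes for Bellman-complete classes. The second involves the complexity of one class and the data of all clients.

## 7 Conclusion

Clients with unrelated models can share statistical strength because all of their Bellman targets come from one environment. Between the regimes of averaging and local training, the optimal federation gap is the geometric mean of the representation error and the pooled error, multiplied by $(1+I)^{1/4}$. Bellman-complete classes recover linear speedup.

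The analysis assumes i.i.d. transitions from a common law and known bounds on the problem parameters. An efficient backup for general nonlinear classes, client-specific sampling laws and online exploration remain open.

## Appendix A: Proof of Lemma 1

We use Fano's inequality in the following form. Suppose a decoder identifies each of $M$ laws $\mathbb P_a$ with probability at least $1/2$. Then, for any law $\mathbb P_0$,
$$
\log M\le2\max_a\mathrm{KL}(\mathbb P_a\|\mathbb P_0)+2\log2. \tag{7}
$$
We apply it to an auxiliary experiment in which all clients share the same observations. This experiment is used only in the proof.

**Case (a).** The diameter of $\Theta$ is at most $4R$, so we may assume $\eta<4R$. Then
$$
k=\lceil40dR^2/\eta^2\rceil\le56\,dR^2/\eta^2 .
$$
For a candidate $t$ given by $(v,P')$, observe $k$ independent copies of $(x,y,s')$. Here $x\sim\nu$, and given $x$, the variables $y\sim\mathcal N(v(x),R^2)$ and $s'\sim P'(\cdot|x)$ are independent. The divergence from $(\nu\otimes\mathcal N(0,R^2)\otimes\mu)^{\otimes k}$ is at most $k(\frac12+I)$.

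Put $\xi_i=y+\gamma W_i(s')$. Then $\mathbb E[\xi_i|x]=t_i(x)-\bar Q(x)$. Since $\nu P'=\mu$, we also have $\frac1N\sum_i\mathbb E\xi_i^2\le R^2+(2R)^2=5R^2$. For any candidate $t'$, define
$$
Z(t')=\operatorname{rms}\Bigl(\sup_{g\in\mathcal G_i}\Bigl|\frac1k\sum_lg(x_l)\xi_{i,l}-\langle g,t_i'-\bar Q\rangle\Bigr|\Bigr).
$$
By (5), $\mathbb EZ(t)^2\le5dR^2/k\le\eta^2/8$. Thus $Z(t)\le\eta/2$ with probability at least $1/2$.

On that event, every other member $t'$ of the packing has $Z(t')\ge\varrho(t,t')-Z(t)>\eta/2$. Minimizing $Z$ therefore identifies $t$. By (7), $\log M\le3k(1+I)\le168\,\mathsf cR^2/\eta^2$.

**Case (b).** Represent a candidate with kernel $p'$ by $\theta=(v,\gamma Rp')\in L^2(\nu)\oplus L^2(\nu\otimes\mu)$. Then $\|\theta\|^2\le2\chi^2R^2$, and $\varrho$ is induced by the seminorm
$$
|\theta|_*=\operatorname{rms}\Bigl(\max_{g\in\mathcal G_i}\bigl\langle\theta,\,(g,\;g\otimes W_i/R)\bigr\rangle\Bigr)\le\sqrt2\,\|\theta\| .
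$$
So we may assume $\eta<4\chi R$.

Project onto the finite-dimensional span of the vectors $(g,g\otimes W_i/R)$, and let $\Gamma$ be standard Gaussian on that span. The Gaussian maximal inequality and (2) give
$$
\mathbb E|\Gamma|_*^2\le\omega^2:=C\max_i\log(2|\mathcal G_i|).
$$
Observe the projection of $\theta$ plus $\eta\Gamma/(\sqrt8\,\omega)$. The noise has seminorm at most $\eta/2$ with probability at least $1/2$, and then the nearest candidate is correct. The divergence from pure noise is at most $8\chi^2R^2\omega^2/\eta^2$. Apply (7), absorbing $2\log2$ by means of $\eta<4\chi R$. ∎

## Appendix B: Proof of Theorem 1

By (1) and (2), $t^\star=(\mathcal TQ_i)_i$ belongs to $\Theta$. The construction and the Cauchy–Schwarz inequality give
$$
\operatorname{rms}\|\psi_i^{ab}\|\le1,\qquad|\ell_{ab}(t-t')|\le\varrho(t,t'),\qquad\ell_{ab}(t^a-t^b)\ge\tfrac12\varrho(t^a,t^b). \tag{8}
$$

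**Step 1: Estimate the comparisons.** Put $\mathcal L=\log(2M^2/\delta)$ and $\beta=B\sqrt{Nn/\mathcal L}$, and fix $(a,b)$. The $Nn$ unclipped variables are independent. Their average mean is $\ell_{ab}(t^\star)$, and their average second moment is at most $B^2$.

Clipping at $\pm\beta$ shifts the average mean by at most $B^2/\beta$. By Bernstein's inequality, with probability at least $1-2e^{-\mathcal L}$, the clipped average is within $\sqrt{2B^2\mathcal L/(Nn)}+4\beta\mathcal L/(3Nn)$ of its mean. A union bound shows that, with probability at least $1-\delta$,
$$
\max_{a\ne b}|\hat\ell_{ab}-\ell_{ab}(t^\star)|\le\sigma:=4B\sqrt{\mathcal L/(Nn)} .
$$

**Step 2: Bound the selected teacher.** By maximality, some $t^b$ is within $\eta$ of $t^\star$. Its score in step 4 of the backup is at most $\eta+\sigma$. The selected $\tau=t^a$ has no larger score. If $a\ne b$, then (8) gives
$$
\varrho(t^a,t^b)\le2\ell_{ab}(t^a-t^b)\le4(\eta+\sigma).
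$$
In all cases $\varrho(\tau,t^\star)\le5\eta+4\sigma$.

Lemma 1 and the choice of $\eta$ give $B^2\log M/(Nn)\le C\eta^2$. Hence $\sigma^2\le C\eta^2+16B^2\log(2/\delta)/(Nn)$, which proves the theorem. ∎

## Appendix C: Proof of Proposition 1

Let $w_i^\star=\mathbb E_\nu[\Phi_i\,\mathcal TQ_i]$ be the coefficient vector of $\Pi_i\mathcal TQ_i$, and let $\xi=Y-w^\star$. Given the models and anchors, $\xi$ is centered with independent blocks, and its covariance is at most $(B^2/n)\,\mathrm{Id}$.

**Step 1: Two ridge bounds.** For any linear map $J$, put $G=JJ^*$ and $S=G(G+\lambda\,\mathrm{Id})^{-1}$. Then $0\preceq S\preceq\mathrm{Id}$. Applying $(y+\lambda)^2\ge4y\lambda$ to the eigenvalues $y$ of $G$ gives
$$
\|(\mathrm{Id}-S)J\theta\|^2\le\frac\lambda4\|\theta\|^2,\qquad\mathbb E\|S\xi\|^2\le\frac{B^2\,\mathbb E\operatorname{tr}G}{4n\lambda}. \tag{9}
$$

**Step 2: Factor the Gram matrix.** Equip $\mathbb R^m\oplus\mathbb R^{m\times m}$ with inner products normalized by $1/m$ and $1/m^2$. Define
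$$
J_i(v,U)=\frac1m\sum_k\Phi_i(x_k)\Bigl(v_k+\frac1{mR}\sum_lU_{kl}W_i(s_l)\Bigr).
$$
Then $J_iJ_j^*$ is the block $G_{ij}$ of Section 5.2. Take $\theta=\bigl((u(x_k))_k,(\gamma Rp(x_k,s_l))_{k,l}\bigr)$. By (2), $\mathbb E\|\theta\|^2\le2\chi^2R^2$ and $\mathbb E\operatorname{tr}G\le2Nd$.

With $e=w^\star-w^0-J\theta$, update (3) satisfies
$$
w-w^\star=-(\mathrm{Id}-S)J\theta+S\xi-(\mathrm{Id}-S)e .
$$
By (9), each of the first two terms has mean square at most $NB\chi R\varepsilon/2$.

**Step 3: Bound the anchor error.** We have $w_i^0+J_i\theta=\frac1m\sum_k\Phi_i(x_k)\tilde t_i(x_k)$, where
$$
\tilde t_i=\bar Q+u+\frac\gamma m\sum_lp(\cdot,s_l)W_i(s_l).
$$
This function is unbiased for $\mathcal TQ_i$. Since $|W_i|\le2B$, we have $\mathbb E\|\tilde t_i-\mathcal TQ_i\|^2\le4B^2\chi^2/m$. Conditioning on the $s_l$ and using $d\le m$,
$$
\mathbb E\|e_i\|^2\le\mathbb E\|\tilde t_i-\mathcal TQ_i\|^2+\frac dm\,\mathbb E\|\tilde t_i\|^2\le\frac{B^2(d+8\chi^2)}m .
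$$
Minkowski's inequality completes the proof. ∎

## Appendix D: Proof of the Upper Bound in Theorem 2

**Lemma 2 (Shrinking radii).** Let $\rho\in[0,1)$, $\Lambda\ge1$, $H\ge0$ and $\kappa>0$. Put $q=(1+\rho)/2$ and $L=5\Lambda/(1-\rho)$. Let $T\ge0$ be the least integer with $\kappa q^{-T}\ge B$, and define
$$
\kappa_t=\kappa q^{t-T},\qquad z_t=L\sqrt{H\kappa_t}+L^2\kappa_t .
$$
If
$$
e_k\le\sqrt{\kappa_k(H+z_k)}+\kappa_k \tag{10}
$$
for all $k<t$, then $\Lambda\bigl(\rho^tB+\sum_{k<t}\rho^{t-1-k}e_k\bigr)\le z_t$.

*Proof.* Let $y_k=z_k/L=\sqrt{H\kappa_k}+L\kappa_k$. Since $\kappa_kz_k=L\kappa_ky_k\le y_k^2$, we have $e_k\le2y_k\le2q^{k-t}y_t$. Also $\rho^tB\le\kappa_t\le y_t$, and $\sum_{k<t}\rho^{t-1-k}q^{k-t}\le2/(1-\rho)$. The left side of the claim is therefore at most $\Lambda y_t(1+4/(1-\rho))\le Ly_t$. ∎

**Sample schedule.** Put $n'=n(1-\rho)^2/2$ and $\varepsilon'=\sqrt{d/(Nn')}=\sqrt2\,\varepsilon/(1-\rho)$. In round $t<T$, each client uses
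$$
n_t=\lceil n'(T-t)q^{2(T-t)}\rceil
$$
fresh transitions, and the failure probability is $\delta_t=2^{t-T}/10$. Then $\sum_tn_t\le n/2+T$, $\sum_t\delta_t\le0.1$, and
$$
\varepsilon_t:=\sqrt{\frac d{Nn_t}}\le\varepsilon'q^{t-T},\qquad\frac{\log(2/\delta_t)}{Nn_t}\le4(\varepsilon'q^{t-T})^2. \tag{11}
$$
Every choice of $\kappa$ below is at least $B/\sqrt{Nn}$, so $T\le1+\log(Nn)/(1-\rho)$. The hypothesis on $n$ gives $T\le n/2$, and the sample budget is respected.

We give one protocol for each term of the minimum and run the one with the smallest bound. All start from $Q_{i,0}=0$ and use Lemma 2 with $\Lambda=1$. Write $\Delta_t$ for the gap in round $t$ and $e_t=\operatorname{rms}\|Q_{i,t+1}-\Pi_i\mathcal TQ_{i,t}\|$. Contraction gives
$$
\Delta_0\le B,\qquad\Delta_{t+1}\le\rho\Delta_t+e_t. \tag{12}
$$
The same recursion holds for the $L^2$ norms of these random variables.

**Step 1: Term (III).** Take $H=h$ and $\kappa=CB\sqrt{A(1+I)}\,\varepsilon'$. Run Section 5.1 with $R_t=2\sqrt A(h+z_t)$.

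If $\Delta_t\le z_t$, then (4) holds. Theorem 1 and (11) then give (10) for $e_t$, with conditional probability at least $1-\delta_t$. Induction using (12) and Lemma 2 shows that, with probability at least $0.9$,
$$
\Delta_T\le z_T\le C_0\bigl((1+I)^{1/4}\sqrt{h\varepsilon}+\sqrt{1+I}\,\varepsilon\bigr).
$$
When (III) is the smallest term, it is at most $h$. This means $\sqrt{1+I}\,\varepsilon\le h$, so the first summand dominates.

**Step 2: Term (I).** Use the local update $Q_{i,t+1}=\Phi_i^\top Y_i$. Then $(\mathbb Ee_t^2)^{1/2}\le B\sqrt N\varepsilon_t$. Apply Lemma 2 with $H=0$ and $\kappa=B\sqrt N\varepsilon'$, followed by Markov's inequality.

**Step 3: Term (II).** Take $H=h/(1-\rho)$ and $\kappa=B\varepsilon'$. Define $Jf=(\mathbb E_\nu\Phi_if)_i$. Use (3) with
$$
G=JJ^*,\qquad w^0=J\bar Q_t,\qquad\lambda=NB\varepsilon_t/(H+z_t).
$$
Here $\operatorname{tr}G\le Nd$. In the notation of Appendix C,
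$$
w-JQ^\star=-(\mathrm{Id}-S)J(Q^\star-\bar Q_t)+S\xi+S(w^\star-JQ^\star).
$$
The $i$th block of $w^\star-JQ^\star$ has norm at most $\rho\|Q_{i,t}-Q^\star\|$. Moreover $\operatorname{rms}\|\Pi_iQ^\star-Q^\star\|\le h$.

Let $\mathcal E_t^2=\mathbb E\frac1N\sum_i\|Q_{i,t}-Q^\star\|^2$, so that $\mathcal E_0\le B$. If $\mathcal E_t\le H+z_t$, then (9) gives
$$
\mathcal E_{t+1}\le h+\rho\,\mathcal E_t+\sqrt{B\varepsilon_t(H+z_t)} .
$$
Thus $\mathcal E_t-H$ obeys (12) with errors that satisfy (10). By induction, $\mathcal E_T\le H+z_T\le C_0(h+\varepsilon)$. Finally $(\mathbb E\Delta_T^2)^{1/2}\le\mathcal E_T+h$, and Markov's inequality applies.

**Step 4: Corollary 2.** Repeat Step 1 in mean square, with Proposition 1 in place of Theorem 1 and $\kappa=4B\chi\sqrt A\,\varepsilon'$. The anchor term is at most $B\varepsilon\le\kappa_t$, so (10) holds. Conclude by Markov's inequality. ∎

## Appendix E: Proof of the Lower Bound in Theorem 2

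**Step 1: Construct the instances.** Let $D=\lfloor d\rfloor-2\ge d/4$. Divide the clients into $K\le N$ groups, each of size at most $2N/K$. There is one action. States are
$$
s=(l,\omega,\sigma,z)\in[D]\times(\mathbb R/2\pi\mathbb Z)\times\{\pm1\}^K\times\{\pm1\}^K,
$$
and $\nu=\mu$ is uniform. The unknown is $\theta\in\{\pm1\}^{K\times D}$. Put $a_k(s)=\theta_{k,l}\sigma_k$, and fix $\alpha,\beta,\vartheta\in[0,1]$.

- The reward is $\pm1$ with mean $r=\frac14\cos\omega+\frac14\sin(\alpha\sum_ka_k)$.
- In the next state, $(l',\omega',\sigma')$ is uniform. The $z_k'$ are conditionally independent with means $\beta a_k(s)\sin\omega'$. Given $s$, the next state is independent of the reward.
- Group $k$ uses the features $\sqrt2\,\psi_k$, where $\psi_k=\cos(\omega+\vartheta z_k)$, and $\sqrt D\,\sigma_k\mathbf 1\{l=j\}$ for $j\le D$.

Each encoder is orthonormal, has size at most $D+2\le d$, and does not depend on $\theta$.

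Under $\mu$ the $a_k$ are independent uniform signs. Hence $\mu$ is stationary and $\mathcal T$ is a $\gamma$-contraction. A sign with mean $y$ has divergence at most $y^2$ from the uniform sign, so $I(P)\le K\beta^2$.

**Step 2: Compute the oracles.** We have $Pr=0$, so $Q^\star=r$. Writing $\Pi_k$ for the projection of group $k$,
$$
Pa_k=0,\qquad P\psi_k=-\tfrac12\beta\sin\vartheta\;a_k,\qquad\Pi_kr=\tfrac14\cos\vartheta\;\psi_k+\tfrac14\sin\alpha\cos^{K-1}\!\alpha\;a_k .
$$
The oracle of group $k$ is therefore
$$
Q_k^\circ=\tfrac14\cos\vartheta\;\psi_k+\zeta a_k,\qquad\zeta=\tfrac14\sin\alpha\cos^{K-1}\!\alpha-\tfrac\gamma{16}\beta\sin2\vartheta .
$$
It is bounded by $1$, so no clipping occurs.

**Step 3: Choose the parameters.** Put $\upsilon=\sqrt K\,\varepsilon/50$. We use two families.

*Reward family.* Take $\beta=\vartheta=0$, $\alpha=\upsilon$ and
$$
K=\max\{1,\lfloor\min(N,h/\varepsilon)\rfloor\}.
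$$
Then $I(P)=0$ and $Q_k^\circ=\Pi_kQ^\star$. The function $\frac14\cos\omega+\frac14\sin(\alpha a_k)$ lies in the class of group $k$, so
$$
\|Q_k^\circ-Q^\star\|\le\tfrac14\alpha\sqrt{K-1}\le h .
$$
Since $K\alpha^2\le1$, we have $\upsilon/16\le\zeta\le\upsilon/4$.

*Transition family.* Take $\alpha=0$, $\vartheta=h$, $\beta=\upsilon/h$ and
$$
K=\lfloor\min(N,\;h^2/\varepsilon^2,\;h\sqrt I/\varepsilon)\rfloor,
$$
provided $K\ge1$. Then $\beta\le1/50$ and $K\beta^2\le I$. Also $\|Q_k^\circ-Q^\star\|\le h/4+\beta h/8\le h$. Since $\sin2h\ge0.9h$ on $[0,1]$, we have $|\zeta|\ge\gamma\upsilon/20$.

Both families lie in $\mathfrak M(d,h,I)$.

**Step 4: Bound the information.** What a client of group $k$ sees of one transition is a function of
$$
(l,\sigma_k,\omega,z_k,\mathsf r,l',\sigma_k',\omega''),\qquad\omega''=\omega'+\vartheta z_k' .
$$
Relative to the uniform law, this tuple has density
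$$
1+\mathsf r\bigl(\tfrac14\cos\omega+\zeta a_k\bigr)\qquad\text{or}\qquad\bigl(1+\tfrac14\mathsf r\cos\omega\bigr)\bigl(1-\beta\sin\vartheta\;a_k\cos\omega''\bigr)
$$
in the reward and transition families, respectively. Both densities are at least $1/2$.

Flipping $\theta_{k,j}$ does not change the law seen by any other group. For group $k$, it changes the density by at most $3\upsilon$, and only on $\{l=j\}$. Bounding KL by the chi-square divergence, the laws of all clients' observations differ in KL by at most
$$
\frac{2Nn}K\cdot\frac{18\upsilon^2}D=\frac{36\,d}{2500\,D}<0.06 .
$$
By Pinsker's inequality, their total variation distance is below $1/5$. Under a uniform prior on $\theta$, every estimator of $\theta_{k,j}$ thus errs with probability at least $2/5$.

**Step 5: Bound the gap.** For client $i$ in group $k$, estimate $\theta_{k,j}$ by the sign of $\zeta\langle Q_i,\sigma_k\mathbf 1\{l=j\}\rangle$. Let $U$ be the fraction of wrong estimates among the $ND$ pairs $(i,j)$. Bessel's inequality gives $\Delta^2\ge\zeta^2U$.

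Since $\mathbb EU\ge2/5$ and $U\le1$, we have $\Pr(U\ge1/5)\ge1/4$. Hence, for some $\theta$, we have $\Delta^2\ge c\gamma^2K\varepsilon^2$ with probability at least $1/4$, where $c>0$ is absolute.

Choose the family with the larger $K$. Then
$$
K\varepsilon^2\ge\tfrac12\max\bigl\{\varepsilon^2,\;\min(N\varepsilon^2,h\varepsilon),\;\min(N\varepsilon^2,h^2,h\varepsilon\sqrt I)\bigr\}.
$$
This also holds when the transition family is unavailable, because the third entry is then below $\varepsilon^2$. As $\sqrt{1+I}\le1+\sqrt I$, the right side is at least a constant times $\mathfrak g^2$. ∎

**The examples in Remarks 2 and 4.** Take $K=2$ and $\beta=\vartheta=0$. Then $Q^\star=\frac14\cos\omega+\zeta(a_1+a_2)$, and the representation error is exactly $\zeta$.

With two equal groups, the average of the oracles projects to $\frac14\cos\omega+\frac\zeta2a_k$. Its gap is $\zeta/2$, which proves Remark 2.

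For Remark 4, let the first group be a single client and take $\alpha=\min\{h,\sqrt N\varepsilon\}/50$. Flipping one of that client's signs has divergence at most $18n\alpha^2/D<0.06$. Step 5 then applies to that client alone.

## Appendix F: Proof of Theorem 3

**Step 1: Compile the teachers.** For a finite class, let $\mathcal G_i$ consist of $0$ and all $(f-f')/\|f-f'\|$ with $f,f'\in\mathcal F_i$ and $\|f-f'\|>0$, and use Assumption 2(b). For linear classes, use Assumption 2(a) with $1+I=\chi^2$. In both cases $\mathsf c\le2\chi^2d$.

Let $b_i$ be the inherent Bellman error of client $i$. Put
$$
e_{i,t}=\|\tau_{i,t}-\mathcal TQ_{i,t}\|_{(i)},\qquad\epsilon_{i,t}=Q_{i,t+1}-\mathcal TQ_{i,t}.
$$
Apply (6) with the best approximation $f$ of $\mathcal TQ_{i,t}$, whose error is some $y\le b_i$. This gives $\|\epsilon_{i,t}\|^2-y^2\le2(\|\epsilon_{i,t}\|+y)\,e_{i,t}$, and hence
$$
\|\epsilon_{i,t}\|\le b_i+2e_{i,t}.
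$$

**Step 2: Propagate the errors.** For $f\ge0$, let $\mathcal Pf=P\max_af$. This map is monotone, subadditive and positively homogeneous, and it does not increase the supremum norm. By Cauchy–Schwarz, $\|\mathcal Pf\|_\infty\le\Lambda\|f\|$. Thus $\|\mathcal P^jf\|\le\Lambda\|f\|$ for all $j\ge0$.

Start from any models bounded by $B$. Pointwise,
$$
|Q_{i,t+1}-Q^\star|\le|\epsilon_{i,t}|+\gamma\,\mathcal P|Q_{i,t}-Q^\star| .
$$
Unroll this inequality. With $\mathcal E_t=\operatorname{rms}\|Q_{i,t}-Q^\star\|$, $e_k=\operatorname{rms}(e_{i,k})$ and $H=\Lambda Bb$, we obtain
$$
\mathcal E_t\le H+2\Lambda\Bigl(\gamma^tB+\sum_{k<t}\gamma^{t-1-k}e_k\Bigr).
$$

**Step 3: Shrink the radii.** Use Lemma 2 and the sample schedule of Appendix D with $\rho=\gamma$, with $2\Lambda$ in place of $\Lambda$, and with $\kappa=CB\Lambda\varepsilon'$. The hypothesis on $n$ gives $T\le n/2$. Run round $t$ with $R_t=2\sqrt A(H+z_t)$.

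If $\mathcal E_t\le H+z_t$, then (4), Theorem 1 and (11) give (10) with conditional probability at least $1-\delta_t$. By induction, with probability at least $0.9$,
$$
\mathcal E_T\le H+L\sqrt{H\kappa}+L^2\kappa\le2H+2L^2\kappa .
$$
Substituting $L=10\Lambda B$ and $\varepsilon'=\sqrt2\,B\sqrt{d/(Nn)}$ gives the stated bound.

**Step 4: Bound the policy loss.** By the performance-difference identity, the greedy policy of $Q_i$ loses at most
$$
2\sum_{t\ge0}\gamma^t\,\mathbb E\max_a|Q_i-Q^\star|(s_t,a).
$$
When $s_0\sim\mu$, each expectation is at most $\Lambda\|Q_i-Q^\star\|$. This follows from Assumption 1 for $t=0$ and from the bound on $\|\mathcal Pf\|_\infty$ for $t\ge1$. ∎
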